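\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[margin=1in]{geometry}
\usepackage{indentfirst}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{pro}[thm]{Problem}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\bB}{\mathbf{B}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}\ }

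\begin{document}

\title{LQ Stochastic Two-Person Nonzero-Sum Games with Random Coefficients:
A Rank Criterion for Closed-Loop Solvability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the solvability of the cross-coupled stochastic Riccati equations (CCREs) that govern closed-loop Nash equilibria of two-person linear-quadratic (LQ) games with random coefficients. The state weights are nonnegative, each player is charged for their own control only, and the controls do not enter the noise. Fix constant nonzero input matrices $B_1,B_2$ and constant positive definite control weights $R_1,R_2$. We prove that the differential game has a closed-loop Nash equilibrium for every bounded random choice of the remaining coefficients if and only if $(B_1,B_2)$ has full row rank. Existence follows from a Hilbert norm in which the quadratic part of the CCREs is dissipative. It extends to random inputs when the normalized joint input matrix is a uniformly nondegenerate It\^o process with bounded coefficients. When the rank is deficient, a random drift with smooth paths makes the CCREs blow up, with no diffusion term in the state equation. We also treat the difference games obtained by Euler discretization. Their CCREs are solvable for all bounded random data and all sufficiently small steps if and only if the rank is full or the two matrices $B_iR_i^{-1}B_i^\top$ are linearly dependent. For this class of games, this answers the solvability question of Meng and Wu.
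\end{abstract}

\section{Introduction}

Closed-loop Nash equilibria of LQ games have been described by coupled Riccati equations since the work of Starr and Ho \cite{SH} and Lukes \cite{Lukes}. Sun and Yong \cite{SY} proved that, for stochastic differential games with deterministic coefficients, the existence of an equilibrium is equivalent to a suitable form of solvability of these equations. To use such a result one must know that the solution does not escape in finite time. In the deterministic case this question was studied under additional conditions on the data by Papavassilopoulos and Cruz \cite{PC}, Papavassilopoulos and Olsder \cite{PO}, and Freiling, Jank and Abou-Kandil \cite{FJA}. Cirant and Redaelli \cite{CR} treated structured games with many players. In discrete time a linear system must also be solved at each stage, and its invertibility is usually assumed \cite{BO,SHK}.

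With random coefficients the Riccati equations become backward stochastic equations. For one player, their solvability under the standard positivity conditions was established through the work of Bismut \cite{Bismut}, Peng \cite{Peng} and Tang \cite{Tang}. That theory starts from an upper bound given by the cost of the zero control. In a game, the cost of the zero control depends on the opponent's unknown feedback, so this bound is lost. Open-loop equilibria with random coefficients were studied by Hamad\`ene \cite{Ham} and, in discrete time, by Wu, Li and Meng \cite{WLM}. Meng and Wu \cite{MW} derived the CCREs for closed-loop equilibria in discrete time and left their solvability as an open problem \cite[Remark 3.2]{MW}.

Related questions arise for systems of backward stochastic differential equations (BSDEs, for short) that are quadratic in the martingale integrand. Frei and dos Reis \cite{FdR} found an unsolvable system coming from a game, and Xing and \v{Z}itkovi\'c \cite{XZ} obtained global solutions by means of Lyapunov functions. Wang \cite{Wang} recently determined, within a two-player family, which systems are solvable for all bounded terminal data. The CCREs considered here are quadratic in the unknown matrices themselves, and those results do not apply to them.

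We ask which input structures guarantee solvability whatever the other random coefficients may be. We keep the positivity conditions of \cite{MW}, and we assume throughout that the controls do not enter the noise. There are three main results.

(i)\quad\textbf{Global Solvability:}
Suppose that the players together act on every direction of the state space. More precisely, let $(B_1R_1^{-1/2},B_2R_2^{-1/2})$ be an It\^o process with bounded coefficients and with full row rank, uniformly. Then the differential game has a unique closed-loop Nash equilibrium on every finite horizon (Theorem \ref{thm:exist}). No smallness and no relation between the two cost functionals is needed. The It\^o hypothesis cannot simply be omitted (Proposition \ref{prop:rough}).

(ii)\quad\textbf{Rank Criterion:}
For constant $B_i\neq0$ and $R_i$, full row rank of $(B_1,B_2)$ is also necessary for solvability with all bounded random data (Theorem \ref{thm:criterion}). Every rank-deficient structure contains a planar game in which a smooth random drift drives the equilibrium costs to infinity. The cause is the randomness: in the planar game, each path of the drift gives a solvable problem if it is known in advance (Proposition \ref{prop:info}).

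(iii)\quad\textbf{Discrete-Time Criterion:}
Consider the games of \cite{MW} that arise by Euler discretization, with constant $B_i$ and $R_i$. Their CCREs are solvable for all bounded random data and all sufficiently small steps exactly when the rank is full or the matrices $B_iR_i^{-1}B_i^\top$ are linearly dependent (Theorem \ref{thm:discrete}).

The construction behind (ii) alternates a deterministic Riccati flow with the averaging produced by conditional expectation. That averaging can destroy global existence for an ordinary differential equation is known in reaction-diffusion theory as diffusion-induced blow-up \cite{MNY}.

Section 2 formulates the problem. Section 3 proves global solvability, and Section 4 constructs the blow-up and deduces the criterion. Section 5 treats discrete time, and Section 6 lists what remains open. Two complementary results are proved in the Appendix.

\section{Preliminaries}

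Let $(\Omega,\mathcal F,\mathbb F,\mathbb P)$ be a complete filtered probability space, where $\mathbb F$ is the augmented filtration of a one-dimensional Brownian motion $W$. We write $\Sy^n$ for the symmetric $n\times n$ matrices, $\Sy^n_+$ for the nonnegative ones, and $X^\dagger$ for the Moore--Penrose inverse. Matrices carry the inner product $\langle X,Y\rangle=\tr(X^\top Y)$ and its norm $|\cdot|$. For pairs $X=(X_1,X_2)$ the two inner products are added. The index $i\in\{1,2\}$ denotes a player, and $j=3-i$ always denotes the opponent.

Consider the state equation
\begin{equation}\label{eq:state}
dx=(Ax+B_1u_1+B_2u_2)\,dt+Dx\,dW,\qquad x(0)=\xi\in\R^n,
\end{equation}
where $u_i$ belongs to the space $\mathcal U_i$ of progressively measurable, square integrable, $\R^{m_i}$-valued processes on $[0,T]$. The cost functionals are
\begin{equation}\label{eq:cost}
\mathcal J_i=\frac12\,\E\Big\{\langle G_ix(T),x(T)\rangle+\int_0^T\big[\langle Q_ix,x\rangle+\langle R_iu_i,u_i\rangle\big]dt\Big\}.
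\end{equation}

\begin{ass}\label{ass:basic}
The processes $A,B_i,D,Q_i,R_i$ are bounded and progressively measurable, and $G_i$ is bounded and $\mathcal F_T$-measurable. Moreover $G_i\succeq0$, $Q_i\succeq0$ and $R_i\succeq\delta I$ for a constant $\delta>0$.
\end{ass}

\begin{pro}[\textbf{SDG-CL}]
Find bounded progressively measurable gains $(\Pi_1,\Pi_2)$ with the following property. For every $\xi$, let $x^*$ be the state generated by $u_1=\Pi_1x$ and $u_2=\Pi_2x$. Then, for $i=1,2$, the control $\Pi_ix^*$ minimizes $\mathcal J_i$ over $\mathcal U_i$ when the opponent uses the feedback $u_j=\Pi_jx$.
\end{pro}

Such a pair is called a \textbf{closed-loop Nash equilibrium}.

\begin{rmk}
(i) Allowing affine strategies $\Pi_ix+\Sigma_i$, as in \cite{SY,MW}, does not affect existence. Given an affine equilibrium, apply its defining inequality to $(r\xi,ru_i)$, divide by $r^2$ and let $r\to\infty$. This shows that its linear part is an equilibrium.

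(ii) Bounded cross terms $2\langle L_ix,u_i\rangle$ with $Q_i-L_i^\top R_i^{-1}L_i\succeq0$ are removed by using $u_i+R_i^{-1}L_ix$ as the control. This changes only $A$ and $Q_i$.
\end{rmk}

Put
\[
S_i=B_iR_i^{-1}B_i^\top,\qquad \cN_i(P)=P_iS_iP_i+P_iS_jP_j+P_jS_jP_i,\qquad \cN=(\cN_1,\cN_2).
\]
The CCREs of Problem (SDG-CL) are
\begin{equation}\label{eq:ccre}
\left\{\begin{aligned}
-dP_i&=\big[A^\top P_i+P_iA+D^\top P_iD+D^\top\Lambda_i+\Lambda_iD+Q_i-\cN_i(P)\big]dt-\Lambda_i\,dW,\\
P_i(T)&=G_i,\qquad i=1,2.
\end{aligned}\right.
\end{equation}

\begin{defn}
A solution on $[s,T]$ is a pair $(P,\Lambda)$ of progressively measurable $(\Sy^n)^2$-valued processes satisfying \eqref{eq:ccre} on $[s,T]$, with $P$ continuous and bounded and $\Lambda$ square integrable.
\end{defn}

The next two results follow from standard arguments.

\begin{lem}\label{lem:local}
Let Assumption \ref{ass:basic} hold.

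(i) There is at most one solution on $[s,T]$, and it satisfies
\begin{equation}\label{eq:rep}
\langle P_i(t)\xi,\xi\rangle=\E\Big[\langle G_ix(T),x(T)\rangle+\int_t^T\langle(Q_i+P_iS_iP_i)x,x\rangle\,dr\,\Big|\,\mathcal F_t\Big]\ge0,
\end{equation}
where $dx=(A-S_1P_1-S_2P_2)x\,dr+Dx\,dW$ and $x(t)=\xi$.

(ii) For every $M>0$ there is $\eta>0$, depending only on $M$ and the constants in Assumption \ref{ass:basic}, with the following property. If a terminal value bounded by $M$ is prescribed at a time $t\le T$, then a solution with $|P|\le M+1$ exists on $[(t-\eta)^+,t]$.
\end{lem}

\begin{proof}
Compose $\cN$ with the radial projection onto a ball. The generator becomes globally Lipschitz, so the modified BSDE has a unique square integrable solution \cite{PP}. Taking a ball that contains two given solutions proves uniqueness. Formula \eqref{eq:rep} is It\^o's formula for $\langle P_ix,x\rangle$.

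For (ii), use the ball of radius $M+1$. By It\^o's formula and Young's inequality, $e^{Cs}(1+|P(s)|^2)$ is a submartingale for some $C=C(M)$. Hence $1+|P(s)|^2\le e^{C(t-s)}(1+M^2)$. For small $t-s$ the projection is therefore inactive.
\end{proof}

\begin{prop}\label{prop:equiv}
Let Assumption \ref{ass:basic} hold. Then $(\Pi_1,\Pi_2)$ is a closed-loop Nash equilibrium if and only if \eqref{eq:ccre} has a solution on $[0,T]$ and $\Pi_i=-R_i^{-1}B_i^\top P_i$ a.e., a.s.
\end{prop}

\begin{proof}
Given a bounded $\Pi_j$, Player $i$ faces a control problem with drift matrix $\tilde A=A+B_j\Pi_j$. By \cite{Peng,Tang}, under Assumption \ref{ass:basic} the equation
\[
-d\tilde P=\big[\tilde A^\top\tilde P+\tilde P\tilde A+D^\top\tilde PD+D^\top\tilde\Lambda+\tilde\Lambda D+Q_i-\tilde PS_i\tilde P\big]dt-\tilde\Lambda\,dW,\qquad\tilde P(T)=G_i,
\]
has a unique solution with $\tilde P$ bounded and nonnegative. Completion of squares gives
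\[
2\mathcal J_i=\langle\tilde P(0)\xi,\xi\rangle+\E\int_0^T\big|R_i^{1/2}(u_i+R_i^{-1}B_i^\top\tilde Px)\big|^2dt .
\]
So $\Pi_i$ is a best response if and only if $(\Pi_i+R_i^{-1}B_i^\top\tilde P)x^*=0$ for all $\xi$. The fundamental matrix of a linear It\^o equation with bounded coefficients is a.s.\ invertible. The condition thus means $\Pi_i=-R_i^{-1}B_i^\top\tilde P$. Imposing it for both players turns the two one-player equations into \eqref{eq:ccre}, and conversely.
\end{proof}

\section{Global Solvability of the CCREs}

In this section we estimate the solution after pulling it back to the joint control space $\R^m=\R^{m_1}\times\R^{m_2}$. Let
\[
\bB=\big(B_1R_1^{-1/2},\,B_2R_2^{-1/2}\big)\in\R^{n\times m},
\]
and let $E_i$ be the orthogonal projection of $\R^m$ onto its $i$-th factor. Then $S_i=\bB E_i\bB^\top$. With $Y_i=\bB^\top P_i\bB$ we get
\begin{equation}\label{eq:lift}
\bB^\top\cN_i(P)\bB=\widehat\cN_i(Y):=Y_iE_iY_i+Y_iE_jY_j+Y_jE_jY_i .
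\end{equation}
The map $\widehat\cN$ depends only on the dimensions $m_1,m_2$. On $(\Sy^m)^2$ define
\[
\ell(Y)=\sum_{i=1}^2\big[\tr(E_iY_i)+3\tr(E_jY_i)\big],\qquad
\langle Y,Z\rangle_*=\langle Y,Z\rangle+\ell(Y)\ell(Z),
\]
and let $|\cdot|_*$ be the norm of this inner product.

\begin{lem}\label{lem:diss}
For every $Y\in(\Sy^m_+)^2$ we have $\langle Y,\widehat\cN(Y)\rangle_*\ge0$.
\end{lem}

\begin{proof}
Let $\alpha_i,\beta_i,\gamma_i$ be the $(i,i)$, $(j,j)$ and $(i,j)$ blocks of $Y_i$. Then $\alpha_i,\beta_i\succeq0$. The same three blocks of $\widehat\cN_i(Y)$ are
\[
\alpha_i^2+\gamma_i\gamma_j+\gamma_j^\top\gamma_i^\top,\qquad
\gamma_i^\top\gamma_i+\beta_i\alpha_j+\alpha_j\beta_i,\qquad
\alpha_i\gamma_i+\gamma_i\alpha_j+\gamma_j^\top\beta_i .
\]
Write $|\gamma|^2=|\gamma_1|^2+|\gamma_2|^2$. A product of two nonnegative matrices has nonnegative trace, so
\begin{equation}\label{eq:ell}
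\ell(\widehat\cN(Y))=|\alpha_1|^2+|\alpha_2|^2+4\tr(\gamma_1\gamma_2)+3|\gamma|^2+6\sum_i\tr(\beta_i\alpha_j)\ge|\gamma|^2 .
\end{equation}
Next,
\begin{align*}
\langle Y_i,\widehat\cN_i(Y)\rangle={}&\tr\alpha_i^3+\tr(\beta_i\gamma_i^\top\gamma_i)+2\tr(\beta_i^2\alpha_j)+2\tr(\gamma_i^\top\alpha_i\gamma_i)+2\tr(\gamma_i^\top\gamma_i\alpha_j)\\
&+2\tr(\alpha_i\gamma_i\gamma_j)+2\tr(\gamma_i^\top\gamma_j^\top\beta_i).
\end{align*}
Every term in the first line is nonnegative. The second line is at least
\[
-2(|\alpha_i|+|\beta_i|)|\gamma_1||\gamma_2|\ge-(\tr\alpha_i+\tr\beta_i)|\gamma|^2 .
\]
Summing over $i$ gives $\langle Y,\widehat\cN(Y)\rangle\ge-\ell(Y)|\gamma|^2$. Multiply \eqref{eq:ell} by $\ell(Y)\ge0$ and add.
\end{proof}

\begin{ass}\label{ass:rank}
There are bounded progressively measurable processes $\mathbf U,\mathbf V$ with $d\bB=\mathbf U\,dt+\mathbf V\,dW$, and $\bB\bB^\top=S_1+S_2\succeq\delta I$.
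\end{ass}

\begin{thm}\label{thm:exist}
Let Assumptions \ref{ass:basic} and \ref{ass:rank} hold. Then the CCREs \eqref{eq:ccre} have a unique solution on $[0,T]$, and
\begin{equation}\label{eq:apriori}
|P(t)|^2\le Ce^{C(T-t)}\big(1+\|G\|_\infty^2\big),
\end{equation}
where $C$ depends only on the dimensions, on $\delta$, and on the bounds of $A,B_i,D,Q_i,R_i,\mathbf U,\mathbf V$. Problem (SDG-CL) has the unique equilibrium $\Pi_i=-R_i^{-1}B_i^\top P_i$, with values $\frac12\langle P_i(0)\xi,\xi\rangle$.
\end{thm}

\begin{proof}
Let $(P,\Lambda)$ be a solution on some interval $[s,T]$. Put
\[
Y_i=\bB^\top P_i\bB,\qquad Z_i=\bB^\top\Lambda_i\bB+\mathbf V^\top P_i\bB+\bB^\top P_i\mathbf V .
\]
Since $\bB$ has a bounded right inverse, $|P|\le C|Y|_*$ and $|\Lambda|\le C(|Y|_*+|Z|_*)$. It\^o's formula and \eqref{eq:lift} therefore give
\[
dY=\big[\widehat\cN(Y)+f\big]dt+Z\,dW,\qquad |f|_*\le C(1+|Y|_*+|Z|_*).
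\]
By \eqref{eq:rep} we have $Y_i\succeq0$. By Lemma \ref{lem:diss}, the drift of $|Y|_*^2$ is at least
\[
|Z|_*^2-2C|Y|_*(1+|Y|_*+|Z|_*)\ge-C'(1+|Y|_*^2).
\]
As $Y$ is bounded and $Z$ is square integrable, $e^{C't}(1+|Y(t)|_*^2)$ is a submartingale. This proves \eqref{eq:apriori} on $[s,T]$, with a constant independent of $s$.

Lemma \ref{lem:local}(ii) now extends the solution backward by steps of a fixed length, so it reaches time $0$. The remaining assertions follow from Lemma \ref{lem:local}(i) and Proposition \ref{prop:equiv}.
\end{proof}

\section{Blow-Up of the CCREs and the Rank Criterion}

We begin with the planar game
\begin{equation}\label{eq:planar}
dy=(u_1+u_2)\,dt,\qquad dz=a(t)y\,dt,\qquad R_i=1,\quad Q_i=0,
\end{equation}
in which only the scalar $a$ is random. Here $A=ae_2e_1^\top$, $D=0$ and $S_1=S_2=e_1e_1^\top$. We identify a pair of symmetric matrices $\left(\begin{smallmatrix}\alpha_i&g_i\\ g_i&p_i\end{smallmatrix}\right)$ with $X=(\alpha_1,g_1,p_1;\alpha_2,g_2,p_2)$. When $a$ and the terminal value are deterministic, the CCREs in reversed time $s$ are
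\begin{equation}\label{eq:ode}
X'=a\,\cA X-\cN(X),\qquad\text{that is,}\qquad
\left\{\begin{aligned}
\alpha_i'&=2ag_i-\alpha_i^2-2\alpha_i\alpha_j,\\
g_i'&=ap_i-\alpha_ig_i-\alpha_ig_j-\alpha_jg_i,\\
p_i'&=-g_i^2-2g_ig_j .
\end{aligned}\right.
\end{equation}
Three linear maps will be used.
\begin{itemize}
\item The \emph{shear} $e^{\theta\cA}$ sends each $(\alpha_i,g_i,p_i)$ to $(\alpha_i+2\theta g_i+\theta^2p_i,\ g_i+\theta p_i,\ p_i)$.
\item The \emph{scaling} $\Theta_{c,d}$, for $c,d>0$, sends each $(\alpha_i,g_i,p_i)$ to $(c\alpha_i,\sqrt{cd}\,g_i,dp_i)$. If $X(s)$ solves \eqref{eq:ode} with coefficient $a(s)$, then $\Theta_{c,d}X(cs)$ solves it with coefficient $c^{3/2}d^{-1/2}a(cs)$. Also $\Theta_{c,d}e^{\theta\cA}=e^{\theta\sqrt{c/d}\,\cA}\Theta_{c,d}$.
\item The \emph{reflection} is $\sigma X=(\alpha_2,-g_2,p_2;\alpha_1,-g_1,p_1)$. It commutes with $\cN$ and anticommutes with $\cA$. So it maps solutions for $a$ to solutions for $-a$.
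\end{itemize}
The fixed points of $\sigma$ are the pairs $[\alpha,g,p]:=(\alpha,g,p;\alpha,-g,p)$. We call such a pair \emph{admissible} if $\alpha,p>0$ and $\frac12\le g/\sqrt{\alpha p}\le1$.

The following lemma is the core of the construction. It says that one round of the flow, followed by an average, can double $p$ and return to the admissible set.

\begin{lem}\label{lem:round}
There are positive constants $L,C_0,C_1,\dots$ with the following property. For every admissible $[\alpha,g,p]$ and every $\mu\in[\frac12,8]$, there is $a\in C_c^\infty((0,L/\alpha))$ with
\begin{equation}\label{eq:abound}
|a^{(l)}|\le C_l\,\alpha^{l+3/2}p^{-1/2},\qquad l\ge0,
\end{equation}
such that the solution of \eqref{eq:ode} starting from $[\alpha,g,p]$ exists on $[0,L/\alpha]$. Its end point $Y$ and the average $[\bar\alpha,\bar g,\bar p]=\frac12(Y+\sigma Y)$ satisfy
\begin{equation}\label{eq:round}
\frac{\mu\alpha}2<\bar\alpha<2\mu\alpha,\qquad \bar p>2p,\qquad \frac12<\frac{\bar g}{\sqrt{\bar\alpha\bar p}}<1,\qquad 0<p_2(Y)<\frac{p_1(Y)}2 .
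\end{equation}
\end{lem}

\begin{proof}
By scaling we may start from $[1,\rho,1]$ with $\rho\in[\frac12,1]$. We first allow instantaneous shears. Let $r$ be a large parameter. All limits as $r\to\infty$ are uniform in $(\rho,\mu)$.

\step{Step 1: Growth of $p$.}
When $a=0$, equation \eqref{eq:ode} preserves the fixed points of $\sigma$, and on them it reads
\[
\alpha'=-3\alpha^2,\qquad g'=-\alpha g,\qquad p'=g^2 .
\]
Here the players push $y$ in opposite directions, and both pay for the effort. At time $s=(r^3-1)/3$ the solution is
\[
\big[r^{-3},\ \rho/r,\ 1+\rho^2(r-1)\big]=\Theta_{c,d}[1,\rho',1],
\]
where $c=r^{-3}$, $d=1+\rho^2(r-1)$ and $\rho'=\rho\sqrt{r/d}$. Note that $d\to\infty$ and $\rho'\to1$. In Steps 2 and 3 we use the units in which this pair is $[1,\rho',1]$.

\step{Step 2: Separation of the players.}
Apply the shear $e^{-\cA}$, and then run \eqref{eq:ode} with $a=0$ for one unit of time. If $\rho'=1$, the shear gives $(0,0,1;4,-2,1)$, and the solution from there is
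\[
\Big(0,\,0,\,1;\ \frac4{1+4s},\,\frac{-2}{1+4s},\,\frac1{1+4s}\Big).
\]
By continuous dependence, for large $r$ the actual solution exists for one unit of time and ends at $(0,0,1;\frac45,-\frac25,\frac15)+o(1)$.

\step{Step 3: Recovery of $\alpha$ and $g$.}
Apply the shear with $\theta=(5\mu r^3/3)^{1/2}$. It leaves $p_1,p_2$ unchanged. The average of the result and its reflection is
\[
\Big[\big(\tfrac35+o(1)\big)\theta^2,\ \big(\tfrac25+o(1)\big)\theta,\ \tfrac35+o(1)\Big].
\]
Returning to the original units by $\Theta_{c,d}$, we find
\[
\bar\alpha\to\mu,\qquad \bar p\to\infty,\qquad \frac{\bar g}{\sqrt{\bar\alpha\bar p}}\to\frac23,\qquad\frac{p_2(Y)}{p_1(Y)}\to\frac15 .
\]
Fix $r$ so that \eqref{eq:round} holds for all $(\rho,\mu)\in[\frac12,1]\times[\frac12,8]$.

\step{Step 4: Smoothing.}
In the original units the sizes of the two shears depend continuously on $(\rho,\mu)$. Choose $\chi\in C_c^\infty((0,1))$ with integral one. Replace a shear of size $\vartheta$ by an interval of length $\eta$ on which $a(s)=\vartheta\eta^{-1}\chi(s/\eta)$, with $s$ measured from the start of that interval. In the variable $s/\eta$ the equation is $X'=\vartheta\chi\cA X-\eta\cN(X)$. Its time-one map tends to $e^{\vartheta\cA}$ as $\eta\to0$, uniformly for bounded $\vartheta$ and bounded initial values.

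The inequalities \eqref{eq:round} are strict and the set of parameters $(\rho,\mu)$ is compact. So one small $\eta$ preserves them for all parameters. The total time is $L=(r^3-1)/3+r^3+2\eta$. Each derivative of $a$ is bounded uniformly in $(\rho,\mu)$, and undoing the initial scaling gives \eqref{eq:abound}.
\end{proof}

The average is produced by revealing a random sign over a short interval. We state this for several signs, since two are used in the Appendix.

\begin{lem}\label{lem:window}
Let $S_1,S_2$ be constant and let $Y\in(\Sy^n)^2$. Let $\sigma_1,\dots,\sigma_q$ be commuting linear involutions of $(\Sy^n)^2$ that commute with $\cN$. Divide $[t,t+\eta]$ into $q$ equal parts. Let $\iota_l=0$ if the increment of $W$ over the $l$-th part is nonnegative, and $\iota_l=1$ otherwise. For small $\eta$, the equation
\[
dP=\cN(P)\,ds+\Lambda\,dW,\qquad P(t+\eta)=\sigma_1^{\iota_1}\cdots\sigma_q^{\iota_q}Y,
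\]
has a solution on $[t,t+\eta]$. The value $P(t)$ is deterministic, does not depend on $t$, and is fixed by every $\sigma_l$. As $\eta\to0$ it tends to $2^{-q}(I+\sigma_1)\cdots(I+\sigma_q)Y$.
\end{lem}

\begin{proof}
Apply Lemma \ref{lem:local}(ii) in the filtration of $W(t+\cdot)-W(t)$. This gives a solution, bounded uniformly in small $\eta$, whose initial value is deterministic. By uniqueness, this value does not depend on which Brownian motion is used. Taking expectations gives $P(t)=\E P(t+\eta)+O(\eta)$.

Let $W'$ be obtained from $W$ by reversing the sign of $dW$ on the $l$-th part. It generates the same filtration. The process $\sigma_lP$, with integrand $\pm\sigma_l\Lambda$, solves the same problem with $W'$ in place of $W$. Hence $\sigma_lP(t)=P(t)$.
\end{proof}

\begin{thm}\label{thm:blow}
Let $B_i\ne0$ and $R_i\succ0$ be constant, with $\rank(B_1,B_2)<n$. There is a matrix $\hat A$ such that the following holds for all $T,\varepsilon>0$. There exist deterministic $G_1,G_2\succeq0$ and an adapted scalar process $a$ such that:

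(i) $|a|\le\varepsilon$, the paths of $a$ are $C^\infty$ on $[0,T]$, and each time derivative of $a$ is bounded by a deterministic constant;

(ii) for $A=a\hat A$ and $D=Q_1=Q_2=0$, the CCREs have a solution on $[t,T]$ for every $t>0$;

(iii) along a deterministic sequence $t_k\downarrow0$, the values $P(t_k)$ are deterministic and $|P(t_k)|\to\infty$.

In particular, this game has no closed-loop Nash equilibrium on $[0,T]$.
\end{thm}

\begin{proof}
We treat the planar game first and then embed it.

\step{Step 1: A sequence of rounds.}
We construct admissible pairs $X_k=[\bar\alpha_k,\bar g_k,\bar p_k]$ with
\begin{equation}\label{eq:induct}
\tfrac12(k+1)^2\le\bar\alpha_k\le2(k+1)^2,\qquad \bar p_k\ge2^k,
\end{equation}
starting from $X_0=[1,\frac12,1]$. Given $X_k$, apply Lemma \ref{lem:round} with $\mu=(k+2)^2/\bar\alpha_k\in[\frac12,8]$. It gives a coefficient $a_k$, a solution $X^{(k)}$ on $[0,L/\bar\alpha_k]$ and an end point $Y_k$.

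Apply Lemma \ref{lem:window} to $Y_k$ and the single involution $\sigma$, on an interval of length $\eta_k\le2^{-k}$. Let $X_{k+1}$ be the resulting initial value. It is fixed by $\sigma$, and it tends to $\frac12(Y_k+\sigma Y_k)$ as $\eta_k\to0$. By \eqref{eq:round}, for small $\eta_k$ it is admissible and satisfies \eqref{eq:induct}.

\step{Step 2: Concatenation.}
Put
\[
t_0=\sum_{k\ge0}\Big(\frac L{\bar\alpha_k}+\eta_k\Big)<\infty,\qquad t_k'=t_k-\frac L{\bar\alpha_k},\qquad t_{k+1}=t_k'-\eta_k .
\]
Then $t_k\downarrow0$. Let $\iota_k=0$ if $W(t_k')\ge W(t_{k+1})$, and $\iota_k=1$ otherwise. On $[t_k',t_k]$ define
\[
a(t)=(-1)^{\iota_k}a_k(t_k-t),\qquad P(t)=\sigma^{\iota_k}X^{(k)}(t_k-t),\qquad\Lambda(t)=0 .
\]
On $[t_{k+1},t_k']$ let $a=0$, and let $(P,\Lambda)$ be the solution from Lemma \ref{lem:window}. Set $a(0)=0$.

These processes are adapted. The pieces agree at $t_k'$, where both equal $\sigma^{\iota_k}Y_k$. They agree at $t_k$ because $\sigma X_k=X_k$. Thus $(P,\Lambda)$ solves the CCREs of \eqref{eq:planar} on each $[t_k,t_0]$, with terminal value $X_0$, and $P(t_k)=X_k$.

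By \eqref{eq:abound} and \eqref{eq:induct},
\[
|a^{(l)}|\le C_l\big(2(k+1)^2\big)^{l+3/2}2^{-k/2}\qquad\text{on }[t_{k+1},t_k].
\]
So every derivative of $a$ is bounded and tends to zero as $t\downarrow0$. Hence $a$ is smooth on $[0,t_0]$. Finally, apply $\Theta_{c,d}$ and Brownian scaling with $c=t_0/T$ and $d$ large. The horizon becomes $T$, and $|a|\le\varepsilon$.

\step{Step 3: Embedding.}
Choose $\zeta\neq0$ with $B_1^\top\zeta=0$ and $B_2^\top\zeta=0$. Since $\R^n$ is not a union of two proper subspaces, there is $\varphi$ with $\kappa_i:=\langle S_i\varphi,\varphi\rangle>0$ for both $i$. Let $H$ be the $2\times n$ matrix with rows $\varphi^\top$ and $\zeta^\top$. It has rank two. Put $\psi=H^\dagger e_2$ and $\hat A=\psi\varphi^\top$. Then
\begin{equation}\label{eq:embed}
HS_iH^\top=\kappa_ie_1e_1^\top,\qquad H\psi=e_2,\qquad H\hat A=e_2e_1^\top H .
\end{equation}
Define the injective linear map $\cI:(\Sy^2)^2\to(\Sy^n)^2$ by $(\cI X)_i=\kappa_i^{-1}H^\top X_iH$. By \eqref{eq:embed},
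\[
\cN(\cI X)=\cI\cN(X),\qquad \hat A^\top(\cI X)_i+(\cI X)_i\hat A=(\cI\cA X)_i ,
\]
where $\cN$ on each side is that of the corresponding game. So $(\cI P,\cI\Lambda)$ has properties (ii) and (iii). By Lemma \ref{lem:local}(i) there is no solution on $[0,T]$, and Proposition \ref{prop:equiv} excludes an equilibrium.
\end{proof}

\begin{rmk}
In the planar game of Step 2, $P_1(t_k)+P_2(t_k)=2\diag(\bar\alpha_k,\bar p_k)$. So for every $\xi\ne0$, the total equilibrium cost of the game started from $\xi$ at time $t_k$ tends to infinity. If both players used the zero control, their costs would stay bounded.
\end{rmk}

We can now state the criterion.

\begin{thm}\label{thm:criterion}
Let $B_i\neq0$ and $R_i\succ0$ be constant, and let $T>0$. The following statements are equivalent.

(i) $\rank(B_1,B_2)=n$.

(ii) The CCREs \eqref{eq:ccre} have a solution on $[0,T]$ for all $A,D,Q_i,G_i$ satisfying Assumption \ref{ass:basic}.

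(iii) Problem (SDG-CL) has a closed-loop Nash equilibrium for all such data.

When they hold, the solution and the equilibrium are unique.
\end{thm}

\begin{proof}
Proposition \ref{prop:equiv} gives (ii) $\Leftrightarrow$ (iii). Under (i), Assumption \ref{ass:rank} holds with $\mathbf U=\mathbf V=0$, so Theorem \ref{thm:exist} gives (ii) and uniqueness. If (i) fails, then (iii) fails by Theorem \ref{thm:blow}.
\end{proof}

\section{Solvability of the CCREs in Discrete Time}

We now use the framework of \cite{MW}. Let $\{\omega_k\}$ be a scalar noise, with $\mathcal F_k=\sigma\{\omega_0,\dots,\omega_k\}$ and $\mathcal F_{-1}$ trivial. Write $\E_k=\E[\,\cdot\mid\mathcal F_{k-1}]$, and assume $\E_k\omega_k=0$ and $\E_k\omega_k^2=1$. For constant $B_i$ and $R_i\succ0$ and a step $h>0$, consider
\begin{equation}\label{eq:dgame}
\begin{aligned}
x_{k+1}&=x_k+h(A_kx_k+B_1u_{1,k}+B_2u_{2,k})+\sqrt h\,D_kx_k\omega_k,\\
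\mathcal J_i&=\frac12\,\E\Big\{\langle G_ix_N,x_N\rangle+h\sum_{k=0}^{N-1}\big[\langle Q_{i,k}x_k,x_k\rangle+\langle R_iu_{i,k},u_{i,k}\rangle\big]\Big\}.
\end{aligned}
\end{equation}

\begin{defn}
\emph{Data of size $(K,T)$} consist of an integer $N\le T/h$, a noise as above, $\mathcal F_{k-1}$-measurable matrices $A_k$, $D_k$ and $Q_{i,k}\succeq0$, and $\mathcal F_{N-1}$-measurable matrices $G_i\succeq0$, all matrices being bounded by $K$.
\end{defn}

In Lyapunov form, the CCREs of \cite{MW} for \eqref{eq:dgame} are
\begin{equation}\label{eq:dccre}
\left\{\begin{aligned}
\Phi_k&=I+h(A_k+B_1\Pi_{1,k}+B_2\Pi_{2,k})+\sqrt h\,D_k\omega_k,\\
0&=R_i\Pi_{i,k}+B_i^\top\E_k[P_i(k+1)\Phi_k],\\
P_i(k)&=h\big(Q_{i,k}+\Pi_{i,k}^\top R_i\Pi_{i,k}\big)+\E_k[\Phi_k^\top P_i(k+1)\Phi_k],\qquad P_i(N)=G_i .
\end{aligned}\right.
\end{equation}
A solution consists of bounded $\mathcal F_{k-1}$-measurable $P_i(k)$ and $\Pi_{i,k}$. The last line shows that $P_i(k)\succeq0$. By completion of squares, every solution gives a closed-loop Nash equilibrium \cite{MW}.

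\begin{thm}\label{thm:discrete}
Let $B_i$ and $R_i\succ0$ be constant.

(i) Suppose that $\rank(B_1,B_2)=n$. For all $K,T$ there are $h_0,M>0$ such that, for $h\le h_0$ and all data of size $(K,T)$, system \eqref{eq:dccre} has a unique solution, and $|P(k)|\le M$.

(ii) Suppose that $S_1,S_2$ are linearly dependent. Then \eqref{eq:dccre} has a unique solution for every $h$ and data of any size.

(iii) Suppose that neither condition holds. There are $K,T$ such that, for every sufficiently small $h$, system \eqref{eq:dccre} has no solution for some data of size $(K,T)$. One can take $D_k=Q_{i,k}=0$, deterministic $G_i$, and independent symmetric signs $\omega_k$.
\end{thm}

\begin{proof}
At stage $k$, write $\bar P=\E_kP(k+1)$, $\Lambda=\E_k[P(k+1)\omega_k]$ and $F=\E_k\Phi_k$. Put
\[
\Gamma(X)=I+hS_1X_1+hS_2X_2 .
\]
The first two lines of \eqref{eq:dccre} are equivalent to
\begin{equation}\label{eq:stage}
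\begin{aligned}
\Pi_{i,k}&=-R_i^{-1}B_i^\top\big(\bar P_iF+\sqrt h\,\Lambda_iD_k\big),\\
\Gamma(\bar P)F&=I+hA_k-h^{3/2}(S_1\Lambda_1+S_2\Lambda_2)D_k .
\end{aligned}
\end{equation}
So the stage is uniquely solvable whenever $\Gamma(\bar P)$ has a bounded inverse.

\step{Step 1: Proof of (ii).}
Write $S_i=c_iS$ with $c_i\ge0$ and $S\succeq0$. A product of two nonnegative matrices has nonnegative eigenvalues. Hence $\det\Gamma(\bar P)=\det(I+hS(c_1\bar P_1+c_2\bar P_2))\ge1$. Backward induction gives the result.

\step{Step 2: Proof of (i).}
Since $\bB$ has rank $n$, the formula $\|X\|=|(\bB^\top X_1\bB,\bB^\top X_2\bB)|_*$ defines a Hilbert norm on $(\Sy^n)^2$. Suppose that $P(k+1)$ has been constructed, and that
\[
b:=\operatorname*{ess\,sup}\|P(k+1)\|^2\le M_1,
\]
where $M_1$ will be chosen below. Put $\tau^2=\E_k\|P(k+1)-\bar P\|^2$. Then
\[
\|\bar P\|^2+\tau^2\le b,\qquad\|\Lambda\|\le\tau,\qquad\|\E_k[P(k+1)\omega_k^2]\|\le\sqrt b .
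\]
If $h$ is small in terms of $M_1$ and $K$, then $\Gamma(\bar P)$ has a bounded inverse. Expanding \eqref{eq:stage} and \eqref{eq:dccre} gives $P(k)=\bar P-h\cN(\bar P)+\Xi$, where
\[
\Xi_i=\sqrt h\,(D_k^\top\Lambda_i+\Lambda_iD_k)+h\big(Q_{i,k}+A_k^\top\bar P_i+\bar P_iA_k+D_k^\top\E_k[P_i(k+1)\omega_k^2]D_k\big)+O(h^{3/2}).
\]
The constant in the remainder depends on $M_1$. Use Lemma \ref{lem:diss}, and take $h\le h_0(M_1,K)\le1$ small enough to absorb both this remainder and $h^2\|\cN(\bar P)\|^2$. We obtain
\[
\|\bar P-h\cN(\bar P)\|^2\le b-\tau^2+h,\qquad\|\Xi\|\le C\sqrt h\,\tau+Ch\sqrt{1+b},
\]
with $C$ independent of $M_1$. Since $2C\sqrt{h(1+b)}\,\tau\le\tau^2+C^2h(1+b)$ and $\tau^2\le b$, it follows that
\[
1+\|P(k)\|^2\le1+b-\tau^2+h+2\sqrt{1+b}\,\|\Xi\|+\|\Xi\|^2\le(1+C'h)(1+b).
\]
Here $C'$ is also independent of $M_1$. Choose $M_1=e^{C'T}\sup\{1+\|G\|^2:|G_i|\le K\}$, and then choose $h_0$. Backward induction proves (i).

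\step{Step 3: Discrete rounds.}
From now on we prove (iii). Here $B_i\ne0$ and the rank is deficient, so $H,\varphi,\zeta,\psi,\kappa_i,\cI$ from the proof of Theorem \ref{thm:blow} are available. Take $D_k=Q_{i,k}=0$. When $\Gamma(\bar P)$ is invertible, one stage gives
\begin{equation}\label{eq:psi}
\begin{aligned}
P_i(k)&=(I+hA_k)^\top\Psi_h(\bar P)_i\,(I+hA_k),\\
\Psi_h(X)_i&=\Gamma(X)^{-\top}(X_i+hX_iS_iX_i)\Gamma(X)^{-1}.
\end{aligned}
\end{equation}
For a nonnegative planar pair $X$, identity \eqref{eq:embed} gives
\[
\det\Gamma(\cI X)=\det\Gamma(X)=1+h(\alpha_1+\alpha_2)>0,\qquad H\Gamma(\cI X)=\Gamma(X)H .
\]
Hence $\Psi_h\cI=\cI\Psi_h$. With $A_k=a\hat A$, the stage \eqref{eq:psi} is therefore the image under $\cI$ of the planar map
\begin{equation}\label{eq:scheme}
X\longmapsto e^{ha\cA}\Psi_h(X)=X+h\big(a\cA X-\cN(X)\big)+O(h^2).
\end{equation}
Directly from \eqref{eq:psi}, the planar map $\Psi_h$ satisfies $\Psi_h\sigma=\sigma\Psi_h$ and $\Psi_h\Theta_{c,d}=\Theta_{c,d}\Psi_{ch}$.

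Let $[\alpha,g,p]$ be admissible, and let $a$ be the coefficient from Lemma \ref{lem:round}, extended by zero. Apply \eqref{eq:scheme} successively with the coefficients $a(\nu h)$, $\nu=0,\dots,\lceil L/(\alpha h)\rceil$. The last of these is zero. In the normalized units of that lemma, this is a consistent one-step scheme for \eqref{eq:ode} with step $\alpha h$. The normalized coefficients and solutions are bounded in $C^1$, uniformly in $(\rho,\mu)$. By the discrete Gronwall inequality the error is $O(\alpha h)$, also uniformly. So there is an absolute constant $h_1>0$ such that the discrete end point satisfies \eqref{eq:round} whenever $\alpha h\le h_1$.

Start from $X_0=[1,\frac12,1]$. Let $Y_q$ be the end point of the discrete round from $X_q$ with $\mu=(q+2)^2/\bar\alpha_q$, and put $X_{q+1}=\frac12(Y_q+\sigma Y_q)$. Then \eqref{eq:induct} holds as long as $h\bar\alpha_q\le h_1$. For small $h$ this allows all rounds $q\le q_*:=\lceil3\log_2(1/h)\rceil$.

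In forward time, place first a single stage $k=0$ with $A_0=0$, and then the rounds $q_*,q_*-1,\dots,0$, each read backward. Multiply the coefficients of each round by the sign $\omega_k$ of the stage just before it. Take $G=\cI X_0$. The matrices $A_k$ are $\mathcal F_{k-1}$-measurable, and by \eqref{eq:abound} they are bounded independently of $h$. For small $h$ the total time is at most $T:=4L+1$.

Between two rounds, $\E_k$ replaces the two equally likely values $\cI Y_q$ and $\cI\sigma Y_q$ by $\cI X_{q+1}$. So \eqref{eq:dccre} has a unique solution for $k\ge1$. With $Y=Y_{q_*}$, the value $P(1)$ is $\cI Y$ if $\omega_0=1$ and $\cI\sigma Y$ if $\omega_0=-1$. Moreover $A_1=0$, and
\begin{equation}\label{eq:large}
p_1(Y)\ge h^{-3},\qquad\lambda:=\frac{p_2(Y)}{p_1(Y)}\in\big(0,\tfrac12\big),\qquad h\,\alpha_i(Y)\to0\quad\text{as }h\to0 .
\end{equation}

\step{Step 4: A singular first stage.}
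Let $w_+,w_-\in\R^n$ be vectors independent of $h$, to be chosen below. For $t\in[0,1]$, replace $A_1$ by
\[
A_1=t\,\big(h^3p_1(Y)\big)^{-1/2}\psi w_\pm^\top\qquad\text{on }\{\omega_0=\pm1\}.
\]
By \eqref{eq:large} this is bounded independently of $h$. By \eqref{eq:psi}, stage $1$ remains uniquely solvable, and the forms $P_i(1)$ are composed with $I+hA_1$.

Let $\mathcal V$ be the range of $(B_1,B_2)$. For $x\in\mathcal V$ we have $\langle\zeta,x\rangle=0$, so
\[
H(I+hA_1)x=\big(\langle\varphi,x\rangle,\ t\,(hp_1(Y))^{-1/2}\langle w_\pm,x\rangle\big)^\top .
\]
Let $\bar P=\E P(1)$. Using \eqref{eq:large} and $g_i^2\le\alpha_ip_i$, we get, as quadratic forms on $\mathcal V$ and uniformly in $t$,
\[
h\bar P_1=\frac{t^2}{2\kappa_1}\big(w_+w_+^\top+\lambda w_-w_-^\top\big)+o(1),\qquad
h\bar P_2=\frac{t^2}{2\kappa_2}\big(\lambda w_+w_+^\top+w_-w_-^\top\big)+o(1).
\]
The symmetric matrices $S_i$ have range in $\mathcal V$, so $\det\Gamma(\bar P)$ depends only on these restrictions. Put $\hat S_i=S_i/(2\kappa_i)$, $U_+=\hat S_1+\lambda\hat S_2$ and $U_-=\lambda\hat S_1+\hat S_2$. Then
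\begin{equation}\label{eq:det}
\begin{aligned}
\det\Gamma(\bar P)&=\det\big(I+t^2U_+w_+w_+^\top+t^2U_-w_-w_-^\top\big)+o(1)\\
&=1+t^2\big(\langle U_+w_+,w_+\rangle+\langle U_-w_-,w_-\rangle\big)+t^4\Delta_\lambda(w_+,w_-)+o(1),
\end{aligned}
\end{equation}
where
\[
\Delta_\lambda(w,w')=\langle U_+w,w\rangle\langle U_-w',w'\rangle-\langle U_+w,w'\rangle\langle U_-w,w'\rangle .
\]
Expanding near the diagonal gives
\[
\Delta_\lambda(w,w+\epsilon v)=\epsilon(1-\lambda^2)\big[\langle\hat S_1w,w\rangle\langle\hat S_2w,v\rangle-\langle\hat S_1w,v\rangle\langle\hat S_2w,w\rangle\big]+O(\epsilon^2).
\]
On the open set where $\langle S_1w,w\rangle>0$, the bracket is a positive multiple of the derivative of $\langle S_2w,w\rangle/\langle S_1w,w\rangle$ in the direction $v$. This quotient is not constant on any ball, because $S_1,S_2$ are linearly independent. So the bracket is negative for some $w,v$.

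Fix $\epsilon>0$ so small that $\Delta_\lambda(w,w+\epsilon v)\le-c<0$ for all $\lambda\in[0,\frac12]$. Take $w_+=rw$ and $w_-=r(w+\epsilon v)$. At $t=1$, the expression \eqref{eq:det} is at most $1+Cr^2-cr^4+o(1)$. For a fixed large $r$ and all small $h$, this is negative. At $t=0$ the determinant is positive. By continuity it vanishes at some $t\in(0,1)$. For that $t$, equation \eqref{eq:stage} at $k=0$ reads $\Gamma(\bar P)F=I$ and has no solution. This proves (iii).
\end{proof}

\begin{rmk}
(i) The small step in Theorem \ref{thm:discrete}(i) is needed because of the classical algebraic obstruction \cite{BO}. Take $n=2$, $h=N=1$, $B_i=e_i$, $R_i=1$, $A_0=D_0=0$, $G_1=\left(\begin{smallmatrix}1&2\\2&5\end{smallmatrix}\right)$ and $G_2=\left(\begin{smallmatrix}5&2\\2&1\end{smallmatrix}\right)$. Then all entries of $\Gamma(G)$ equal $2$. Part (iii) shows that, outside cases (i) and (ii), no refinement of the step removes this obstruction for all data of a given size.

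(ii) Part (iii) is a statement about the CCREs. A discrete transition matrix may be singular, so the proof of Proposition \ref{prop:equiv} does not carry over. We make no claim about discrete-time equilibria that do not come from \eqref{eq:dccre}.
\end{rmk}

\section{Conclusion}

For two-person LQ differential games with constant nonzero input matrices, constant control weights and uncontrolled noise, one rank condition decides whether a closed-loop Nash equilibrium exists for all bounded random data satisfying the standard positivity conditions. The same condition decides the solvability of the discrete CCREs for small steps, apart from the case of linearly dependent $S_1,S_2$, which is always solvable. The results leave open the corresponding criteria for control-dependent noise and for three or more players. They also do not decide whether blow-up can occur when the dynamics and control weights are constant and only the state weights are random.

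\begin{thebibliography}{99}
\bibitem{BO} T. Ba\c{s}ar and G. J. Olsder, \emph{Dynamic Noncooperative Game Theory}, 2nd ed., SIAM, 1998.
\bibitem{Bismut} J.-M. Bismut, Linear quadratic optimal stochastic control with random coefficients, \emph{SIAM J. Control Optim.} 14 (1976), 419--444.
\bibitem{CR} M. Cirant and D. F. Redaelli, Some remarks on linear-quadratic closed-loop games with many players, arXiv:2401.06534.
\bibitem{FdR} C. Frei and G. dos Reis, A financial market with interacting investors: does an equilibrium exist?, \emph{Math. Financ. Econ.} 4 (2011), 161--182.
\bibitem{FJA} G. Freiling, G. Jank and H. Abou-Kandil, On global existence of solutions to coupled matrix Riccati equations in closed-loop Nash games, \emph{IEEE Trans. Automat. Control} 41 (1996), 264--269.
\bibitem{Ham} S. Hamad\`ene, Nonzero sum linear-quadratic stochastic differential games and backward-forward equations, \emph{Stochastic Anal. Appl.} 17 (1999), 117--130.
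\bibitem{Lukes} D. L. Lukes, Equilibrium feedback control in linear games with quadratic costs, \emph{SIAM J. Control} 9 (1971), 234--252.
\bibitem{MW} Q. Meng and Y. Wu, Discrete-time LQ stochastic two person nonzero sum difference games with random coefficients: closed-loop Nash equilibrium, arXiv preprint, July 2025.
\bibitem{MNY} N. Mizoguchi, H. Ninomiya and E. Yanagida, Diffusion-induced blowup in a nonlinear parabolic system, \emph{J. Dynam. Differential Equations} 10 (1998), 619--638.
\bibitem{PC} G. P. Papavassilopoulos and J. B. Cruz, On the existence of solutions to coupled matrix Riccati differential equations in linear quadratic Nash games, \emph{IEEE Trans. Automat. Control} 24 (1979), 127--129.
\bibitem{PO} G. P. Papavassilopoulos and G. J. Olsder, On the linear-quadratic, closed-loop, no-memory Nash game, \emph{J. Optim. Theory Appl.} 42 (1984), 551--560.
\bibitem{PP} E. Pardoux and S. Peng, Adapted solution of a backward stochastic differential equation, \emph{Systems Control Lett.} 14 (1990), 55--61.
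\bibitem{Peng} S. Peng, Stochastic Hamilton--Jacobi--Bellman equations, \emph{SIAM J. Control Optim.} 30 (1992), 284--304.
\bibitem{SHK} G. Salizzoni, S. Hall and M. Kamgarpour, Bridging finite and infinite-horizon Nash equilibria in linear quadratic games, arXiv:2508.20675.
\bibitem{SH} A. W. Starr and Y. C. Ho, Nonzero-sum differential games, \emph{J. Optim. Theory Appl.} 3 (1969), 184--206.
\bibitem{SY} J. Sun and J. Yong, Linear-quadratic stochastic two-person nonzero-sum differential games: open-loop and closed-loop Nash equilibria, \emph{Stochastic Process. Appl.} 129 (2019), 381--418.
\bibitem{Tang} S. Tang, General linear quadratic optimal stochastic control problems with random coefficients: linear stochastic Hamilton systems and backward stochastic Riccati equations, \emph{SIAM J. Control Optim.} 42 (2003), 53--75.
\bibitem{Wang} S. Wang, Universal existence and generic uniqueness for quadratic BSDE systems in a two-player stochastic differential game, arXiv:2609.29762.
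\bibitem{WLM} Y. Wu, X. Li and Q. Meng, Discrete-time LQ stochastic two-person nonzero-sum difference games with random coefficients: open-loop Nash equilibrium, arXiv:2410.01741.
\bibitem{XZ} H. Xing and G. \v{Z}itkovi\'c, A class of globally solvable Markovian quadratic BSDE systems and applications, \emph{Ann. Probab.} 46 (2018), 491--550.
\end{thebibliography}

\appendix
\section{Appendix: The Roles of Information and Regularity}

The first result shows that the planar blow-up needs both feedback and randomness.

\begin{prop}\label{prop:info}
Consider the game \eqref{eq:planar} with bounded progressively measurable $a$ and deterministic $G_i\succ0$.

(i) For every initial state there is a unique open-loop Nash equilibrium, that is, a unique Nash equilibrium in $\mathcal U_1\times\mathcal U_2$.

(ii) If $a$ is deterministic, there is a closed-loop Nash equilibrium.
\end{prop}

\begin{proof}
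(i) We add the two optimality conditions, as in \cite{Ham}. Write $x(T)=x^0+\mathcal K(u_1+u_2)$, where $\mathcal K:\mathcal U_1\to L^2(\Omega;\R^2)$ is bounded and linear. By convexity, $(u_1,u_2)$ is an equilibrium if and only if $u_i=-\mathcal K^*G_ix(T)$. The sum $w=u_1+u_2$ must solve
\[
\big(I+\mathcal K^*(G_1+G_2)\mathcal K\big)w=-\mathcal K^*(G_1+G_2)x^0 .
\]
This equation has exactly one solution. It determines $x(T)$, and the controls $u_i=-\mathcal K^*G_ix(T)$ then have sum $w$.

(ii) Let $Z=P_1+P_2$ along the maximal solution of \eqref{eq:ode} in $[0,T]$. The initial state is a bounded linear function of the terminal state and the controls. Hence \eqref{eq:rep} gives $Z\succeq cI$ for a constant $c>0$. With $F=ae_2e_1^\top-e_1e_1^\top Z$ we have
\[
Z'=F^\top Z+ZF+\sum_iP_ie_1e_1^\top P_i .
\]
Since $P_iZ^{-1}P_i\preceq P_i$,
\[
(\log\det Z)'=-2(\alpha_1+\alpha_2)+\sum_ie_1^\top P_iZ^{-1}P_ie_1\le0 .
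\]
Together with $Z\succeq cI$, this bounds $Z$. So the solution exists on all of $[0,T]$.
\end{proof}

Averaging can increase the determinant, which is why this last estimate fails for random $a$. The second result shows that Theorem \ref{thm:exist} needs some regularity of $\bB$, even if each player alone acts on every direction.

\begin{prop}\label{prop:rough}
Let $n=2$, $A=D=Q_i=0$ and $B_i=G_i=I$. There are $T>0$ and progressively measurable $R_1,R_2$, taking finitely many positive definite values, for which no closed-loop Nash equilibrium exists.
\end{prop}

\begin{proof}
Consider the reversed-time equation $P'=-\cN(P)$. If $S_j=0$ and $S_i$ is constant, its solution is
\[
P_i(s)=P_i(0)\Phi(s),\qquad P_j(s)=\Phi(s)^\top P_j(0)\Phi(s),\qquad\Phi(s)=(I+sS_iP_i(0))^{-1}.
\]
Start from $(I,I)$ and use $(S_1,S_2)=(35e_1e_1^\top,0)$ for one unit of time. This gives $P_1=\diag(36^{-1},1)$ and $P_2=\diag(36^{-2},1)$. Then use $(S_1,S_2)=(0,vv^\top)$ with $v=(36,1)^\top$ for one unit of time. Here $\Phi(1)e_2=e_2-v/3=(-12,\frac23)^\top$, so the final $P_1$ has $(2,2)$ entry $4+\frac49$. Now add a small multiple of $I$ to both $S_i$ on both intervals. By continuity the end point $Y$ still satisfies $\tr(Y_1+Y_2)>4$.

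Let $\sigma_1$ exchange the players, and let $\sigma_2$ conjugate both matrices by the rotation through $\pi/2$. These are commuting involutions of $(\Sy^2)^2$ that preserve $\tr(Y_1+Y_2)$. Their common fixed points are the pairs $(\lambda I,\lambda I)$. Apply Lemma \ref{lem:window} with $S_1=S_2=I$. For small $\eta$ it gives the initial value $(\lambda I,\lambda I)$ with $\lambda>1$. In forward time, follow this interval by the two intervals above, with $(S_1,S_2)$ transformed by the revealed symmetry $\sigma_1^{\iota_1}\sigma_2^{\iota_2}$. We obtain a solution on an interval of length $2+\eta$ with terminal value $(I,I)$ and initial value $\lambda(I,I)$.

Multiplying $P$ by $\lambda^k$ and dividing time by $\lambda^k$ preserves the equation and the values of $S_i$. Concatenate these copies backward, for $k\ge0$. Their total length $T=(2+\eta)\sum_k\lambda^{-k}$ is finite, and $P$ is unbounded as $t\downarrow0$. Take $R_i=S_i^{-1}$, and apply Lemma \ref{lem:local}(i) and Proposition \ref{prop:equiv}.
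\end{proof}

\end{document}
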